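\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GS}{\textsf{Geometric Stretch}}

\title{Online Coflow Scheduling in Networks with Storage:\\
Weighted Flow Time at Speed $1+\eps$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chowdhury, Khuller, Purohit, Yang and You gave a $2$-approximation for the weighted completion time of coflows in a general network, and asked for online algorithms for weighted flow time. We study this question for networks whose nodes can store any amount of data in transit. Suppose that paths have at most $d$ edges, coflows have at most $g$ flows, and demands are known on release. For every fixed $\eps\in(0,1]$ we give a deterministic online algorithm with speed $1+\eps$ and competitive ratio $O(d^{1/\eps}\log^3(2d)\log(2gd))$, in both the single path and the free path model. The ratio does not depend on the size of the network, and for small $\eps$ no such bound is possible without storage.

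The exponent $1/\eps$ is asymptotically optimal. For small $\eps$ and large $d$, every randomized online algorithm with speed $1+\eps$ has ratio at least $d^{(1-O(\eps^{1/7}))/\eps}$, even for single flows of unit weight. The same asymptotic exponent holds for randomized store-and-forward routing of weighted indivisible packets.
\end{abstract}

\section{Introduction}

An application that runs in several datacenters often has to wait for a whole group of data transfers before it can continue. Such a group is called a \emph{coflow}~\cite{CS}. The datacenters are joined by a capacitated graph, and each transfer either follows a given path (the \emph{single path} model~\cite{JKR}) or is routed by the scheduler (the \emph{free path} model~\cite{Terra}).

For both models, Chowdhury et al.~\cite{CKPYY} approximate the total weighted completion time within a factor of $2$ by stretching the solution of a linear program. In a system that runs for a long time, however, coflows arrive online, and users notice the \emph{flow time}, the time from release to completion. Chowdhury et al.\ single out online weighted flow time as the main problem left open.

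Even on one edge, a constant competitive ratio for this objective requires extra speed~\cite{BC}. The usual goal is therefore an algorithm whose edges are only $1+\eps$ times faster than those of the optimum~\cite{KP}. For general networks, the guarantees known at this speed grow with the number of different routes, even if every coflow is a single flow.

The models above send data through all edges of a path at the same moment. But a node of an inter-datacenter network can hold data and forward it later, and systems for bulk transfers do so~\cite{LSYR}. We show that with such storage, speed $1+\eps$ gives a competitive ratio that depends on the network only through the number of hops. We also determine this dependence as $\eps\to0$.

\subsection{Related Work}

Online coflow scheduling has mostly been studied for completion time~\cite{KLSSV,LLM}. Kulkarni and Li~\cite{KL} treat offline flow time in the concurrent open shop, which is the case of a network of disjoint edges.

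The closest results on online flow time concern single flows without storage. Goel et al.~\cite{GHPT} increase the capacities by a logarithmic factor. Dinitz and Moseley~\cite{DM} obtain a constant ratio with speed $2+\eps$ when each flow uses two resources. Flows in a network are a case of polytope scheduling~\cite{IKM18}. There, speed $1+\eps$ gives a constant ratio under substitutes or submodularity conditions, which cover routing to a single sink~\cite{CIP,JLZ}. It also gives ratio $O(M^3/\eps^3)$ for $M$ job types~\cite{IKM15}, which here are the distinct paths or source--sink pairs. For given paths with at most $d$ edges, J\"ager, Lindermayr and Zondervan~\cite{JLZ} obtain a constant ratio with speed $O(\log d)$, and they show that on general polytopes no constant speed gives a constant ratio. These algorithms need no buffers, and several need no knowledge of the demands, so our results do not replace them.

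Storage is standard in packet routing. Random initial delays go back to Leighton, Maggs and Rao~\cite{LMR}. Protocols that give each packet a deadline on every edge bound the delay when the arrival rate stays below capacity~\cite{AZ,AFGZ}. Competitive results for flow time are known on lines~\cite{ABC} and on trees~\cite{IM}. We know of no earlier guarantee for weighted flow time on general networks that holds at speed $1+\eps$ and depends only on the path length.

\subsection{Our Contributions}

Let paths have at most $d$ edges and coflows at most $g$ flows. Our algorithm knows $d$ and $g$, learns each coflow completely on release, and has unlimited storage. The optimum may use storage too, so the guarantee also holds against an optimum without it.

The main result is a pair of bounds, valid in both path models. For fixed $\eps\in(0,1]$, we give a deterministic polynomial time algorithm with speed $1+\eps$ and competitive ratio
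\[
O\bigl(d^{1/\eps}\log^3(2d)\log(2gd)\bigr)
\]
(Theorem~\ref{thm:main}). For fixed $\eps<1/13$, every randomized algorithm with this speed has ratio at least $d^{\kappa(\eps)}/\log^{O(1)}d$ already for $g=1$ (Theorem~\ref{thm:lower}), where
\begin{equation}\label{eq:kappa}
\kappa(\eps)=\frac1\eps\max\Bigl\{\frac{1-13\eps}{4},\ 1-13\eps^{1/7}\Bigr\}.
\end{equation}
So the best exponent of $d$ is $(1-o(1))/\eps$ as $\eps\to0$. The same is true for randomized routing of weighted unit packets over edges of unit capacity (Theorem~\ref{thm:packets}). We do not determine the exact exponent for a fixed $\eps$. Storage cannot be dispensed with: without it, the ratio is unbounded for $d=2$, $g=1$ and $\eps<1/25$ (Proposition~\ref{prop:nostorage}).

The key step is a conversion that we call \GS. It takes a schedule in which the edges work independently, ignoring the order of the hops, and turns it online into a valid schedule. Like the \textsf{Stretch} algorithm of~\cite{CKPYY} and the earlier slow-motion technique~\cite{SS}, it averages over stretch factors. Those methods stretch the whole time axis, which does not preserve flow times. We stretch each coflow from its own release time, and must control the collisions that this creates.

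\subsection{Paper Organization}

Section~\ref{sec:model} defines the problem. Section~\ref{sec:relax} introduces a relaxation and solves it online. Section~\ref{sec:alg} presents and analyzes \GS. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} lists open problems. Appendix~\ref{app:packets} treats packets.

\section{Model and Problem Definition}\label{sec:model}

The network is a directed graph $G=(V,E)$ with capacities $c(e)>0$. Coflow $F_j$ has a release time $r_j$, a weight $w_j>0$, and at most $g$ flows $f_j^i$, all released at $r_j$. Each flow has a source, a different sink, a demand $\sigma_j^i>0$, and a nonempty set of \emph{admissible} paths. In the \emph{single path model} this is one given simple path with at most $d$ edges. In the \emph{free path model} it consists of all simple source--sink paths with at most $d$ edges. Taking $d=|V|-1$ removes the hop bound.

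A \emph{routing} divides each demand among its admissible paths. Suppose that an amount $x$ of a flow of $F_j$ is put on the path $(e_1,\dots,e_\ell)$. A \emph{schedule} specifies the amount $y_k(t)$ of it that has crossed $e_k$ by time $t$. The functions $y_k$ are nondecreasing, vanish up to time $r_j$, eventually equal $x$, and satisfy
\begin{equation}\label{eq:order}
y_1(t)\ge y_2(t)\ge\dots\ge y_\ell(t).
\end{equation}
The difference $y_k-y_{k+1}$ is stored at the node between the two edges. A schedule is \emph{without storage} if equality holds in~\eqref{eq:order}. We follow individual data by saying that the data at position $z\in(0,x]$ crosses $e_k$ when $y_k$ reaches $z$. A schedule has \emph{speed} $s$ if every edge $e$ carries at most $s\,c(e)|I|$ data in every time interval $I$.

The completion time $C_j$ is the time at which the last data of $F_j$ reaches its sink. The cost of a schedule is $\sum_jw_j(C_j-r_j)$, and $\OPT$ is the least cost at speed $1$. An online algorithm learns $F_j$ at time $r_j$. It has competitive ratio $\alpha$ if its expected cost is at most $\alpha\cdot\OPT$ on every network and every fixed sequence of coflows with the given $d$ and $g$.

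We use continuous time. For integral release times, averaging over each unit interval gives a slotted schedule as in~\cite{CKPYY}. This rounds the completion times up and adds at most $1$ to the ratio against the slotted optimum.

\section{Edge-by-Edge Relaxation}\label{sec:relax}

A \emph{virtual schedule} is a schedule that need not satisfy~\eqref{eq:order}, together with numbers $L_j>0$ such that every edge has sent its data of $F_j$ by time $r_j+L_j$. Thus each edge behaves as if its data were available on release. A virtual schedule is \emph{online} if everything concerning $F_j$ (the number $L_j$, the routing, and the functions $y_k$) is fixed at time $r_j+L_j$, without knowledge of later releases.

We construct one by a greedy rule for a high power of the delays. The method comes from unrelated machines~\cite{CGKM,AGK}, and the potential function has the form given by Chen, Im and Petety~\cite{CIP}.

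\subsection{Greedy Virtual Schedule}

Fix $\delta\in(0,1/2]$ and put $p=1+\lceil\log_2(2gd)\rceil$. The number $\lambda_j=\max_i\sigma_j^i/\sum_ec(e)$ is a lower bound on the flow time of $F_j$ at speed $1$. A \emph{plan} for $F_j$ consists of a routing and a target $D\ge\lambda_j$ of the form $2^k$, $k\in\mathbb Z$. It gives the data of $f_j^i$ the \emph{priority}
\[
\rho_j^i=w_jD^{1-p}/\sigma_j^i .
\]
Let $J_{e,\rho}$ be the amount of data of priority at least $\rho$ that the plan routes through $e$, divided by $c(e)$.

For each edge $e$ and each $\rho>0$ we keep a counter $Q_{e,\rho}$. It starts at zero, jumps by $J_{e,\rho}$ when a plan is adopted, and decreases at rate $1+\delta$ while positive. With powers taken entrywise, write
\[
\langle Z\rangle=\sum_ec(e)\int_0^\infty Z_{e,\rho}\,d\rho,
\qquad
\Psi(Q)=\frac{\langle Q^{p+1}\rangle}{p+1}.
\]
\begin{enumerate}
\item When $F_j$ is released, adopt a plan that minimizes $w_jD+\Psi(Q+J)-\Psi(Q)$ up to an additive error $w_j\lambda_j$. Call its target $D_j$. Simultaneous releases are handled one at a time.
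\item Simulate every edge on its own at speed $1+2\delta$, serving the highest priority first. Let $u_j^i(t)$ be the amount of data of $f_j^i$ waiting at time $t$, summed over all edges.
\item Let $L_j$ be the least $L\ge0$ with $u_j^i(r_j+L)\le\delta\sigma_j^i$ for all $i$.
\end{enumerate}
At time $r_j+L_j$, for each path $P$ of $f_j^i$, let $z(P)$ be the least amount of its data that an edge of $P$ has served. Then $\sum_Pz(P)\ge(1-\delta)\sigma_j^i$. On each edge of $P$, take the first $z(P)$ units of this service and multiply them by $\sigma_j^i/\sum_Pz(P)$. This defines an online virtual schedule of speed $(1+2\delta)/(1-\delta)\le1+6\delta$. The simulation itself continues unchanged.

Step 1 takes polynomial time. The counters are step functions of $\rho$ with at most one step per flow, so for fixed $D$ the objective is an explicit convex polynomial in the edge loads. In the single path model the loads are given. In the free path model we minimize over a flow polytope in the $d$-layer expansion of $G$ by the ellipsoid method, and then remove cycles. Only polynomially many targets matter, because $w_jD$ need not exceed the value of the first plan tried.

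\subsection{Cost of the Virtual Schedule}

Let $Y=\int\langle Q(t)^p\rangle\,dt$.

\begin{lemma}\label{lem:L}
$\delta\sum_jw_jL_j\le\sum_jw_jD_j+Y$.
\end{lemma}

\begin{proof}
Fix $e$ and $\rho$. Let $c(e)q(t)$ be the amount of data of priority at least $\rho$ waiting at $e$ in the simulation. The function $q$ has the same jumps as $Q_{e,\rho}$ and decreases at rate $1+2\delta$ while positive. So $Q_{e,\rho}-q$ is nonnegative, and it grows at rate $\delta$ while $q>0$. If the oldest of this waiting data has age $\alpha$, then $Q_{e,\rho}\ge q+\delta\alpha$, and hence $Q_{e,\rho}^p\ge pq(\delta\alpha)^{p-1}$.

Thus $c(e)Q_{e,\rho}^p$ is at least the integral of $\delta^{p-1}p\,(\text{age})^{p-1}$ over this waiting data. Integrating over $\rho$ and $t$ and summing over $e$ gives
\[
Y\ge\delta^{p-1}\sum_j\int_0^\infty p\,\alpha^{p-1}\sum_i\rho_j^i\,u_j^i(r_j+\alpha)\,d\alpha .
\]
For $\alpha<L_j$ some $i$ has $u_j^i(r_j+\alpha)>\delta\sigma_j^i$, so the inner sum is at least $\delta w_jD_j^{1-p}$. Therefore $Y\ge\sum_jw_jD_j(\delta L_j/D_j)^p$. Now apply $z\le1+z^p$ with $z=\delta L_j/D_j$.
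\end{proof}

\begin{lemma}\label{lem:Y}
$\sum_jw_jD_j+\frac\delta2Y\le(32p/\delta+4)\,\OPT$.
\end{lemma}

\begin{proof}
Put $\xi=\delta/(8p)$. Fix an optimal schedule, with completion times $C_j^*=r_j+L_j^*$. Give $F_j$ a second plan, consisting of the optimal routing and a target $D_j^*\in[2L_j^*/\xi,\,4L_j^*/\xi]$. Let $Q^*$ be the counters of these plans, but decreasing at rate $1$.

Fix $e$, $\rho$ and $t$. Of the released data with priority at least $\rho$ in the second plans, the optimal schedule still has to send at least $c(e)Q^*_{e,\rho}(t)$ over $e$. Order this pending data by crossing time. The data at position $c(e)z$ belongs to a coflow with $C_j^*-t\ge z$. So $c(e)Q^*_{e,\rho}(t)^p$ is at most the integral of $p(C_j^*-t)^{p-1}$ over the pending data. On integrating over $t$, each unit of data of $F_j$ contributes at most $(L_j^*)^p$. Flow $f_j^i$ puts at most $d\sigma_j^i$ data on all edges together. Since $gd\le2^{p-1}$, we get
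\begin{equation}\label{eq:Ystar}
\int\langle Q^*(t)^p\rangle\,dt\le\sum_jgd\,w_j(D_j^*)^{1-p}(L_j^*)^p\le\xi^{p-1}\OPT .
\end{equation}

The potential $\Phi=2\Psi(Q)-\Psi(Q+Q^*)$ is zero at the start and at the end. When $F_j$ is released, let $J$ and $J^*$ be the jumps of its two plans, and put $\Delta=\Psi(Q+J)-\Psi(Q)$ and $\Delta^*=\Psi(Q+J^*)-\Psi(Q)$. By convexity in each entry, $\Psi(Q+Q^*)$ increases by at least $\Delta+\Delta^*$. By Step 1, $\Phi$ therefore increases by at most
\[
\Delta-\Delta^*\le w_j(D_j^*-D_j+\lambda_j)\le(4/\xi+1)w_jL_j^*-w_jD_j .
\]
Between releases,
\[
\Phi'\le-2(1+\delta)\langle Q^p\rangle+(2+\delta)\langle(Q+Q^*)^p\rangle .
\]
Convexity gives $(Q+Q^*)^p\le(1-\xi)^{1-p}Q^p+\xi^{1-p}(Q^*)^p$. Also $(2+\delta)(1-\xi)^{1-p}\le(2+\delta)/(1-\delta/8)\le2+3\delta/2$. Hence
\[
\Phi'\le-\tfrac\delta2\langle Q^p\rangle+3\xi^{1-p}\langle(Q^*)^p\rangle .
\]
Adding up all changes of $\Phi$ and using~\eqref{eq:Ystar} proves the lemma.
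\end{proof}

Together the two lemmas give the following.

\begin{proposition}\label{prop:virtual}
In both models, for every $\delta\in(0,1/2]$, the greedy rule yields an online virtual schedule of speed $1+6\delta$ with $\sum_jw_jL_j=O(\delta^{-3}\log(2gd))\cdot\OPT$.
\end{proposition}

\section{Online Algorithm}\label{sec:alg}

We must now restore the order of the hops. A first attempt is to send the data of $F_j$ over its $k$-th edge during $[r_j+\theta^{k-1}L_j,\,r_j+\theta^kL_j]$. As we will see, this costs a factor $1+\eps$ in speed if $\theta=1+1/\eps$. But it multiplies flow times by $\theta^d$.

For a polynomial bound, $\theta$ must be close to $1$, and then the windows can pile up. For example, suppose that data is released on an edge at full rate during $[-1,0)$, with $L_j=-r_j$. All its first windows lie in $[0,\theta-1]$, so speed $1/(\theta-1)$ is needed. We avoid this by using many stretch factors at once.

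\subsection{Geometric Stretch Algorithm}

The input is an online virtual schedule of speed $s$, a number $\theta>1$ and an integer $N\ge1$. Define
\[
\mu=\frac1N\sum_{n=1}^N\frac1{\theta^n-1}.
\]
\begin{enumerate}
\item Keep the data of $F_j$ at its sources until time $r_j+L_j$. Then adopt its virtual routing.
\item Cut the data of each flow on each path into $N$ equal \emph{pieces}, numbered $h=0,\dots,N-1$. On the $k$-th edge of the path, give piece $h$ the \emph{window}
\[
[\,r_j+\theta^{h+k-1}L_j,\ r_j+\theta^{h+k}L_j\,].
\]
\item Run each edge at speed $(1+\mu)s$. Among its unfinished pieces whose windows have opened, the edge sends the one whose window closes first.
\end{enumerate}

\subsection{Analysis}

Fix an edge $e$ and a time interval $I=[a,b]$. Attribute to each piece a $1/N$ share of the virtual transmission of its flow and path over $e$. The \emph{old part} of the piece is the amount of this share sent before time $a$. The rest is its \emph{new part}.

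\begin{lemma}\label{lem:carry}
Among the pieces whose windows on $e$ lie in $I$, the new parts sum to at most $s\,c(e)|I|$, and the old parts sum to at most $\mu s\,c(e)|I|$.
\end{lemma}

\begin{proof}
If a window of $F_j$ lies in $I$, then $r_j+L_j\le b$. So the new parts were virtually sent during $I$, which gives the first bound.

Consider data of $F_j$ that virtually crosses $e$ at a time $\tau<a$. Then $r_j\le\tau$. This data is shared by $N$ pieces, whose windows on $e$ are consecutive. If at least $n\ge1$ of these windows lie in $I$, then
\[
\theta^n\le\frac{b-r_j}{a-r_j}\le1+\frac{|I|}{a-\tau},
\qquad\text{that is,}\qquad
a-\tau\le\frac{|I|}{\theta^n-1}.
\]
The last condition does not involve $j$. The virtual schedule sends at total rate at most $s\,c(e)$, so the old parts sum to at most
\[
s\,c(e)\int_{-\infty}^a\frac1N\sum_{n=1}^N
\mathbf 1\Bigl[a-\tau\le\frac{|I|}{\theta^n-1}\Bigr]d\tau=\mu s\,c(e)|I|.\qedhere
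\]
\end{proof}

\begin{lemma}\label{lem:feasible}
\GS{} produces a valid schedule online, and $C_j-r_j\le\theta^{N+d-1}L_j$ for every $j$.
\end{lemma}

\begin{proof}
On one preemptive machine, earliest deadline first meets all deadlines if, for every interval, the jobs with windows inside it fit into its capacity~\cite{Horn}. By Lemma~\ref{lem:carry} this holds on every edge at speed $(1+\mu)s$. So every piece is sent within each of its windows. Its window on one edge opens when its window on the previous edge closes, which gives~\eqref{eq:order}. No window of $F_j$ opens before $r_j+L_j$, when all of them are known. None closes after $r_j+\theta^{N+d-1}L_j$.
\end{proof}

Let $K(d,\eps)=(8+8\eps d)^{1/\eps}$.

\begin{lemma}\label{lem:param}
Let $\eps>0$, $\theta=1+\frac1{\eps d}$ and $N=\bigl\lceil\frac{1+\ln(1+\eps d)}{\eps\ln\theta}\bigr\rceil$. Then $\mu\le\eps$ and $\theta^{N+d-1}\le K(d,\eps)$.
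\end{lemma}

\begin{proof}
We have $\theta-1\ge\ln\theta$ and $1-1/\theta=1/(1+\eps d)$. Hence
\[
N\mu\le\frac1{\theta-1}+\int_1^\infty\frac{dz}{\theta^z-1}
=\frac1{\theta-1}+\frac{\ln(1+\eps d)}{\ln\theta}\le\eps N .
\]
Moreover $(N-1)\ln\theta\le(1+\ln(1+\eps d))/\eps$ and $d\ln\theta\le1/\eps$. Since $\exp(2)<8$, the second claim follows.
\end{proof}

It remains to divide the extra speed between the two stages. Given $\eps\in(0,1]$, put
\begin{equation}\label{eq:delta}
\delta=\frac{\eps^2}{30\lceil\ln(8+8d)\rceil},\qquad\eps'=\eps-15\delta\ge\frac\eps2 .
\end{equation}
Then $1/\eps'-1/\eps\le30\delta/\eps^2\le1/\ln(8+8d)$, so $K(d,\eps')\le3K(d,\eps)$. Apply \GS{} to the virtual schedule of Proposition~\ref{prop:virtual}, with the parameters of Lemma~\ref{lem:param} for $\eps'$. The speed is at most $(1+6\delta)(1+\eps')\le1+\eps$, and $N$ is polynomial in $d$ and $1/\eps$. This proves our main theorem.

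\begin{theorem}\label{thm:main}
Consider networks with storage, paths of at most $d$ edges, and coflows of at most $g$ flows. For every $\eps\in(0,1]$, in both the single path and the free path model, there is a deterministic online algorithm for weighted flow time with speed $1+\eps$ and competitive ratio
\[
O\bigl((8+8\eps d)^{1/\eps}\,\eps^{-6}\log^3(2d)\log(2gd)\bigr).
\]
For fixed $\eps$ it runs in polynomial time.
\end{theorem}

\section{Hardness of Online Scheduling}\label{sec:lower}

We now show that the exponent $1/\eps$ is inherent. Recall $\kappa(\eps)$ from~\eqref{eq:kappa}.

\begin{theorem}\label{thm:lower}
Fix $0<\eps<1/13$. In both models, for all large $d$, every randomized online algorithm with storage and speed $1+\eps$ has competitive ratio at least $d^{\kappa(\eps)}/\log^{O(1)}d$, where the constant depends on $\eps$. This holds even if $g=1$ and all weights and capacities equal $1$.
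\end{theorem}

The instance has two parts. A random \emph{gadget} makes the algorithm deliver many flows slightly later than the optimum does. A deterministic \emph{track} then turns this small delay into a large one. The random choices do not depend on the algorithm, so it suffices to bound its expected cost from below and $\OPT$ from above. We may assume that the algorithm has a finite ratio.

\paragraph{Blockers.} Let $\eta$ be a small power of $2$. To \emph{block} an edge $(u,v)$ during an interval $I$, we release a flow of demand $\eta$ from $u$ to $v$ every $\eta$ time units of $I$, with this edge as its given path. Sending each of these flows at once costs $|I|$ in total.

The \emph{residue} $b$ of a blocker is the amount that the algorithm has not delivered by the end of $I$. Data is delivered at rate at most $2|E|$, so $t$ time units later at least $(b-2|E|t)/\eta$ of these flows are unfinished. This costs at least $b^2/(4|E|\eta)$. In our instances the network, the number of blockers and the upper bound on $\OPT$ do not depend on $\eta$. So the expected total residue tends to $0$ with $\eta$. We write $o_\eta(1)$ for such terms.

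\paragraph{The gadget.} Fix integers $M\ge2$ and $q\ge1$, and let $T=qM+1$. For each $x\in[M]^q$, a flow of demand $1$, called \emph{probe} $x$, is released at time $0$. A \emph{$k$-line} is a set of $M$ points of $[M]^q$ that differ only in coordinate $k$.

The gadget is a butterfly with $q$ stages. Stage $k$ has one edge, called a \emph{gate}, for each $k$-line. Different gates share no nodes. Stage $k$ also has an \emph{exit} edge for each $x$. It leads from the head of the gate of the $k$-line through $x$ to the tail of the gate of the $(k+1)$-line through $x$. For $k=q$ it leads to an output node for $x$.

Probe $x$ starts at the tail of its gate in stage $1$ and must reach output $x$. Coordinate $k$ can change only in stage $k$, so the probe has exactly one path, which consists of its own $q$ gates and $q$ exits. Each gate or exit is also the only path between its endpoints.

Every gate of stage $k$ is blocked during $[0,(k-1)M]$. At time $(k-1)M+1$, each gate of stage $k$ independently \emph{selects} one of its $M$ probes uniformly at random. The exit of that probe in stage $k$ is then blocked until time $T$. As in lower bounds for online matching~\cite{KVV}, the algorithm learns too late which probe was urgent.

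An offline schedule sends the $M$ probes of each gate of stage $k$ through the gate and their exits during $[(k-1)M,kM]$, the selected probe first. It delays no blocker, and all probes reach their outputs by time $T-1$. Call probe data \emph{late} if it has not reached its output by time $T$.

\begin{lemma}\label{lem:gadget}
The expected amount of late data in the online schedule is at least $\varphi M^q-o_\eta(1)$, where
\[
\varphi=1-\Bigl(1-\frac1M\Bigr)^q-\frac qM\Bigl(\frac{1+\eps T}M+\eps T\Bigr).
\]
\end{lemma}

\begin{proof}
Consider a gate of stage $k$. Up to the residue of its blocker, at most $1+\eps T$ probe data crosses it by time $(k-1)M+1$. The selection is independent of the schedule up to that time. So in expectation at most $(1+\eps T)/M+o_\eta(1)$ of the selected probe has crossed its exit by then. From then until time $T$, the exit has room for at most $\eps T$ more, again up to a residue. There are $qM^{q-1}$ gates. The expected number of probes that are never selected is $M^q(1-1/M)^q$. Adding these contributions bounds the data that is not late.
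\end{proof}

For $M=2$ and $q=1$ we have $\varphi-\eps=(1-13\eps)/4$. If $13\eps^{1/7}<1$, we may instead take $k=\lfloor\eps^{-1/7}\rfloor$, $M=k^2$ and $q=k^3$. Then $T\le2k^5$ and
\[
1-\varphi\le\exp(-k)+1/k+2k\eps T\le6/k\le12\eps^{1/7}.
\]
So we can fix $M$ and $q$, depending only on $\eps$, such that $\varphi/\eps-1\ge\kappa(\eps)>0$.

\paragraph{The track.} Let $A$ be a large integer, $R=\lfloor(\varphi/\eps-1)A\rfloor-2$ and $H=2^R$. The nodes of the track are the multiples of $2^{-A}$ in $[0,H]$. For each integer $\ell$ with $-A\le\ell<R$ and each dyadic interval $[u,v]=[i2^\ell,(i+1)2^\ell]\subseteq[0,H]$, there is an edge from $u$ to $v$. This edge is blocked during the \emph{time} interval $[u,v]$. The blocked intervals have total length $(A+R)H$.

The blocked edges form a cut that moves along the track, in the spirit of the moving cuts of~\cite{HWZ}. Data behind the cut must use its capacity to get ahead.

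\begin{lemma}\label{lem:cut}
Suppose that data leaves node $u$ of the track at time $u$ or later, and reaches a node $v>u$ by time $v$. Then, whatever its path, it crosses some edge while that edge is blocked.
\end{lemma}

\begin{proof}
Let the path be $u=u_0<u_1<\dots<u_\ell=v$, with crossing times $t_1\le\dots\le t_\ell$. Let $i$ be the least index with $t_i\le u_i$. It exists because $t_\ell\le u_\ell$. If $i=1$, then $t_1\ge u_0$ by assumption. Otherwise $t_i\ge t_{i-1}>u_{i-1}$. In both cases $t_i\in[u_{i-1},u_i]$.
\end{proof}

Data ahead of the cut has many short paths. For an integer $m\in[H]$, the binary expansion of $H-m$ partitions $[m,H]$ into at most $R$ dyadic intervals of integer length. For $a\in[A]$, divide each of them into $2^a$ equal parts. These parts form a path $P(m,a)$ from $m$ to $H$ with at most $R2^A$ edges. For fixed $m$ the $A$ paths are edge-disjoint, because within each interval of the partition they use edges of different lengths.

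\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take one copy of the track for each $x\in[M]^q$. For each $m\in[H]$ and $a\in[A]$, take an independent copy of the gadget and start it at time $m-T$. (A common shift makes all times nonnegative.) Identify its output $x$ with node $m$ of track $x$. The sink of its probe $x$ is node $H$ of that track, and the given path continues along $P(m,a)$. Paths have at most $2q+R2^A$ edges. Choose $A$ as large as possible with $2q+R2^A\le d$, so that $A=\log_2d-O(\log\log d)$. No edge leaves a track, so Lemma~\ref{lem:gadget} applies in both models.

\emph{The optimum.} Send all blockers at once, and run the gadgets as described above. The probes of gadget $(m,a)$ are at node $m$ by time $m-1$. Send them along $P(m,a)$ during $[m-1,m]$. These paths are edge-disjoint and not yet blocked. Every probe has flow time at most $T$, and every gadget has at most $2qM^{q-1}$ blockers of length at most $T$. Hence
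\[
\OPT\le M^qH\bigl((2q+1)TA+A+R\bigr)=O(M^qHA).
\]

\emph{The algorithm.} The edges of one track carry at most $(1+\eps)(A+R)H$ data while they are blocked. By Lemma~\ref{lem:cut}, the blockers of the track use at least $(A+R)H$ of this, up to their residues, however they are routed. Late data of gadget $(m,a)$ reaches node $m$ after time $m$. So by the same lemma, any late data delivered by time $H$ must use the remaining capacity. Let $U$ be the amount of probe data not delivered by time $H$. By Lemma~\ref{lem:gadget} and the choice of $R$,
\[
\mathbb E[U]\ge M^qH\bigl(\varphi A-\eps(A+R)\bigr)-o_\eta(1)\ge2\eps M^qH-o_\eta(1).
\]
Choose $\eta$ so that $\mathbb E[U]\ge\eps M^qH$.

For each $m$ there are $M^qA$ units of probe data, and any of it that is undelivered at time $H$ has waited at least $H-m+1$. So the total delay of the probe data is at least $U^2/(2M^qA)$. A probe has demand $1$, so its flow time is at least the total delay of its data. By Jensen's inequality, the expected cost is at least $\eps^2M^qH^2/(2A)$. The competitive ratio is therefore $\Omega(2^R/A^2)$, and $R\ge\kappa(\eps)\log_2d-O(\log\log d)$.
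\end{proof}

Finally, we check that Theorem~\ref{thm:main} needs storage.

\begin{proposition}\label{prop:nostorage}
Fix $0<\eps<1/25$. In both models, no randomized online algorithm with speed $1+\eps$ and without storage has a finite competitive ratio, even for $d=2$ and $g=1$, and even against an optimum without storage.
\end{proposition}

\begin{proof}
Take a star with unit capacities. It has an edge into the center for each label $x\in\{0,1\}^n$, and two edges out of the center, to different leaves, for each label $y\in\{0,1\}^n$. There are $n$ rounds, each with two halves of length $2$, numbered $0$ and $1$. In round $t$, every edge with label $z$ is blocked during half $1-z_t$.

For each $x$, let $y$ be the label that agrees with $x$ in coordinate $t$ only. At the start of half $x_t$ of round $t$, release two unit flows through edge $x$, one to each of the two edges labeled $y$. One time unit later, select one of them at random and block its outgoing edge for the rest of the half. For fixed $t$ the map $x\mapsto y$ is a bijection. So an offline schedule can send the selected flow and then the other one within the half. Its cost, including blockers, is $O(n2^n)$.

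In expectation the algorithm sends at most $(1+\eps)/2$ of a selected flow in its first time unit. From then until time $4n$, one of the two edges of this flow is always blocked, since $x$ and $y$ differ in all other coordinates. Up to residues, the blocked edges have room for at most $3\cdot2^n\cdot4n\eps$ such data. So the amount $U$ left at time $4n$ satisfies $\mathbb E[U]\ge n2^n(1-25\eps)/2-o_\eta(1)$. It is delivered at rate at most $2^{n+1}$, which costs $\Omega(n^22^n)$ in expectation. The ratio is $\Omega(n)$ for every $n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

With storage at the nodes and speed $1+\eps$, weighted flow time has a competitive ratio that depends only on $\eps$, the path length and the number of flows per coflow. The exponent of the path length is asymptotic to $1/\eps$.

Several questions remain. We do not know the exact exponent for a fixed $\eps$, and our lower bound says nothing for $\eps\ge1/13$. It also concerns the hop bound $d$, and does not settle the free path model in terms of $|V|$. Finally, our algorithm may keep a large backlog inside the network. It would be useful to know how the ratio depends on the size of the buffers.

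\appendix
\section{Generalization to Indivisible Packets}\label{app:packets}

In the \emph{packet model} all capacities are $1$, and every flow is one packet of demand $1$ that follows one admissible path. At speed $s$, a packet occupies an edge alone for $1/s$ time units without interruption. It may start the next edge only afterwards. In this appendix $\OPT$ is the cost of the best packet schedule at speed $1$. We make no claim about running time.

\begin{theorem}\label{thm:packets}
Consider the packet model, with given or free paths of at most $d$ edges and at most $g$ packets per coflow.
\begin{enumerate}
\item[(a)] For fixed $\eps\in(0,1]$, there is a randomized online algorithm for weighted flow time with speed $1+\eps$ and competitive ratio $O(d^{3+1/\eps}\log(2g))$.
\item[(b)] For fixed $0<\eps<1/13$ and large $d$, every such algorithm has ratio at least $d^{\kappa(\eps)}/\log^{O(1)}d$, even for $g=1$.
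\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\delta$ and $\eps'$ from~\eqref{eq:delta}. In Section~\ref{sec:relax}, allow only plans with one path per packet. Lemma~\ref{lem:Y} needs only that the optimal routing is allowed, so Proposition~\ref{prop:virtual} still holds. Rescale time so that the virtual schedule has speed $1$. We will use speed $s=1+\eps'+3\delta\le2$, which in the original units is $(1+6\delta)s\le1+\eps$.

Choose $T_0\ge9/\delta+2$ with $T_0=O(\delta^{-2}(d\log(1/\delta)+\log g))$ such that
\begin{equation}\label{eq:T0}
d\sum_{n\ge T_0}n\exp(-\delta^2n/3)\le\frac{(1+1/\delta)^{-d}}g .
\end{equation}
Replace each $L_j$ by $\max\{L_j,dT_0\}$. Every optimal flow time is at least $1$, so for fixed $\eps$ we still have $\sum_jw_jL_j=O(d^3\log(2g))\cdot\OPT$.

\emph{Windows.} Take $\theta$ and $N$ from Lemma~\ref{lem:param} for $\eps'$. At time $r_j+L_j$, each packet of $F_j$ in turn draws $h\in\{0,\dots,N-1\}$ uniformly and independently, and \emph{proposes} the windows of piece $h$.

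Consider an edge $e$ and an interval $I$ with integer endpoints. The old part of a packet is the amount of it virtually sent over $e$ before $I$. Let $X(e,I)$ be the sum of the old parts of the packets whose proposed windows on $e$ lie in $I$. The virtual schedule does not depend on the draws. So $X(e,I)$ is a sum of independent variables in $[0,1]$, with mean at most $\eps'|I|$ by Lemma~\ref{lem:carry}.

A proposal is \emph{accepted} if, counting it and all earlier proposals, $X(e,I)\le(\eps'+\delta)|I|+1$ for every edge $e$ of its path and every such $I$ containing its window on $e$. Otherwise the packet takes the \emph{fallback} windows, given by the parameters $N=1$ and $\theta=1+1/\delta$, for which $\mu=\delta$. All windows have length at least $T_0$.

\emph{Cost.} Condition on the draw of one packet. If it is rejected, then the other packets contribute more than $(\eps'+\delta)|I|$ to one of the tested sums. Since $\delta\le\eps'\le1$, the Chernoff bound gives probability at most $\exp(-\delta^2|I|/3)$ for each sum. At most $n$ integer intervals of length $n$ contain a given window. By~\eqref{eq:T0}, the probability that some packet of $F_j$ is rejected is at most $(1+1/\delta)^{-d}$. Fallback windows close by $r_j+(1+1/\delta)^dL_j$. So if all windows are met, the expected flow time of $F_j$ is at most $(3K(d,\eps)+1)L_j$, as required.

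\emph{Feasibility.} Consider the packets whose final windows on $e$ lie in an integer interval $I$. Their new parts were virtually sent during $I$, so they sum to at most $|I|$. The old parts of the accepted packets sum to at most $(\eps'+\delta)|I|+1$, by the test of the last one. Those of the rejected packets sum to at most $\delta|I|$, by Lemma~\ref{lem:carry}. So there are at most $(s-\delta)|I|+1$ such packets.

Divide time into slots of length $1/s$, and shrink each window to the slots it contains. Suppose that a run of consecutive slots of total length $t$ contains some shrunken windows. Then $t\ge T_0-2\ge9/\delta$, and the original windows lie in an integer interval of length at most $t+4$. Their number is at most $(s-\delta)(t+4)+1\le st$, the number of slots in the run. So earliest deadline first, which here sends one whole packet per slot, meets all windows.

(b) In the instance of Theorem~\ref{thm:lower}, use packets of size $\eta$; rescaling time makes them unit packets. Cut each probe into packets, each a coflow of weight $\eta$. Give each blocker flow weight $\sqrt\eta$.

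The offline schedule consists of periods of length $2^{-A}$, in each of which data is sent at rate $1$ along edge-disjoint paths. The number of periods does not depend on $\eta$. Lengthen each period by $d\eta$ and pipeline the packets along these paths. Every packet is delayed by $O(\eta)$, with a constant independent of $\eta$. So the blockers cost $O(\sqrt\eta)$, and $\OPT=O(M^qHA)$ for small $\eta$.

A packet schedule is a schedule with storage. A residue $b$ now costs at least $b^2/(4|E|\sqrt\eta)$, so the expected residues still tend to $0$. The weighted flow time of the probe packets is at least the total delay of the probe data, which is the quantity bounded in the proof of Theorem~\ref{thm:lower}. The same ratio follows.
\end{proof}

\end{document}
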